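# Who Goes First? Scheduling Recourse Instead of Withholding It

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse recommendation tells one rejected individual how to improve, but once shared, it tells others what to fake. Chen et al. (2025) showed that this can lead a utility-maximizing system to withhold recourse. We ask whether the system can instead choose the order in which individuals receive their recommendations and must respond. For linear classifiers and arbitrary norm costs, one sort makes every leaked recommendation useless to those who have yet to act, and selective withholding is never needed. We then characterize the classifiers with this property. In three or more dimensions, with smooth and strictly convex recourse norms, an acceptance region without isolated points has it for every manipulation norm exactly when it is a half-space, a ball, or the exterior of a ball. Finally, we determine, up to absolute constants, the recourse rate that a linear classifier can guarantee with any given number of rounds.

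## 1 INTRODUCTION

A lender that denies a loan can give the applicant *recourse*, a change of features that would lead to approval (Ustun et al., 2019). Applicants talk to one another, so a recommendation made to one of them can become a target that another imitates by misreporting. Chen et al. (2025) model this tension. Their system protects itself by giving recourse to only some agents, and they propose subsidies to repair the resulting harm.

In that model everyone acts at once. Yet temptation is often one-sided: Ann may find Ben's recommendation cheap to fake while Ben finds Ann's expensive. If Ann's case is closed before Ben's recommendation is issued, both will improve honestly. This suggests a question that, to our knowledge, has not been studied:

*When can a system neutralize leaks just by choosing who goes first, and how many rounds does it need?*

**High-Level Overview of Our Model** We keep the fixed classifier, cheapest recommendations, random leaks and imitation-based manipulation of Chen et al. (2025). We give the system one new instrument, which is to divide the rejected agents into rounds. Each agent makes its final report in its own round, after seeing all leaks from that round and earlier ones.

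**Main Results** We answer both parts of the question.

- *Order can replace withholding.* For a linear classifier, sorting by one linear score makes the system as well off as if recommendations never leaked. The optimal policy serves everyone or no one (Theorems 1–3). There are populations in which all $n$ agents take recourse under this policy, while at most $1/p$ do so in expectation under any one-round policy. Here $p$ is the leak probability.
- *Few classifiers share this property.* Half-spaces, balls and exteriors of balls admit such an order for every manipulation norm. Under the assumptions in the abstract, no other acceptance region does, and no fixed subsidy below 100% repairs the failure (Theorem 4).
- *Rounds have logarithmic returns.* Suppose that faking one's own recommendation costs at least $1+\gamma$ times as much as following it, and that recourse costs vary by a factor of at most $\Delta$. Among agents who would take recourse if recommendations stayed private, the share that $T$ rounds can guarantee for linear classifiers is
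$$\Theta\left(\min\left\{1,\frac{\ln(1+\gamma T)}{\ln \Delta}\right\}\right).$$
The guarantee depends on neither the dimension nor the population size (Theorem 5).

All proofs are in the appendix.

## 2 RELATED WORKS

**Recourse** The closest work is Chen et al. (2025). They show that choosing the recipients of recourse is NP-hard for general cost functions, and they analyze subsidies for a given set of revealed features. Tsirtsis and Gomez-Rodriguez (2020) select counterfactual explanations to maximize utility, and Olckers and Walsh (2023) study the incentive to offer recourse. Time enters the work of Fonseca et al. (2023) and Jabbari (2026) because competition moves the acceptance threshold. Our classifier is fixed, and time only determines who can copy whom.

**Strategic Classification** Agents respond to costs as in Hardt et al. (2016), and they manipulate by imitation as in Barsotti et al. (2022). Existing ways to shape their responses include changing the acceptance criteria (Ahmadi et al., 2022), subsidies (Hu et al., 2019), and audits (Estornell et al., 2023; Ebrahimi and Franceschetti, 2026). Scheduling requires no verification and changes neither the classifier nor the recommendations.

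**Leakage and Ordering** Li et al. (2021) sequence the questions of an online exam to limit copying, which is the nearest precedent we know for using time against imitation. Häfner et al. (2025) study mechanisms whose equilibria survive the leakage of players' actions, a different notion from ours.

Several of our tools are familiar. A leak-proof order, read backwards, is a serial dictatorship, whose connection with the absence of envy cycles is classical (Abdulkadiroğlu and Sönmez, 1998). Excluding cycles with a potential is standard in mechanism design (Rochet, 1987). Our schedules with few rounds use the shifting technique of Hochbaum and Maass (1985). The matching impossibility result rests on an estimate in the spirit of John and Nirenberg (1961) and of bounds for porous sets (Koskela and Rohde, 1997), which we prove directly.

## 3 PRELIMINARIES

A fixed classifier accepts a closed set $\mathcal X_+\subset\mathbb R^d$ and rejects its complement $\mathcal X_-$. Both sets are nonempty. The rejected agents have features $x_1,\dots,x_n\in\mathcal X_-$, with repetitions allowed. Acceptance is worth $1$ to each agent.

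**Recourse** Moving from $x$ to $z$ costs $c_R(x,z)=R(z-x)$, where $R$ is a norm. Agent $i$'s *recommendation* $z_i$ is a cheapest accepted point. With a subsidy $\alpha\in[0,1)$, following it costs
$$r_i=(1-\alpha)\,c_R(x_i,z_i).$$
For a linear classifier $\mathcal X_+=\{x:w\cdot x\ge\theta\}$, we fix one minimizer $u$ of $R$ on $\{v:w\cdot v=1\}$ and take
$$z_i=x_i+(\theta-w\cdot x_i)\,u. \tag{1}$$

**Manipulation** An agent at $x$ can falsely report an accepted point $z$ that it has seen. This costs $c_M(x,z)=M(z-x)$, where $M$ is a second norm. The system knows both norms.

**Feature Disclosure** A finite set $\mathbf Z_+\subset\mathcal X_+$ of accepted applicants' features is public from the start. We write $m_i^+=\min_{z\in\mathbf Z_+}c_M(x_i,z)$, with $\min\emptyset=\infty$. An agent who receives its recommendation is *served*. Each issued recommendation becomes public independently with probability $p\in(0,1]$.

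## 4 INTERACTION OVER SEVERAL ROUNDS

**A Motivating Example** *A bank approves applicants whose income and savings sum to at least $1$. Recourse has Euclidean cost. Income is harder to fake than savings, with $M(v)=\|(2v_1,\,0.1v_2)\|_2$. Ann is at $(0.3,0.3)$ and is told to reach $(0.5,0.5)$. Ben is at $(0.1,0.5)$ and is told to reach $(0.3,0.7)$. Each pays about $0.28$ to follow the advice and about $0.40$ to fake it. Ann can fake Ben's recommendation for $0.04$, whereas Ben would pay $0.80$ to fake Ann's. The bank should therefore settle Ann's case first.*

**System:** In each of $T$ rounds, the system calls some agents and serves a subset of them. Every agent is called exactly once. A *policy* may be randomized and may depend on all earlier events.

**Agent's best response:** A called agent sees $\mathbf Z_+$, every recommendation leaked up to and including its round, and its own recommendation if it is served. Let $m_i$ be its least cost of imitating a point it sees. The agent takes recourse if it is served and $r_i<\min\{1,m_i\}$. Otherwise, it manipulates if $m_i<1$ and does nothing if $m_i\ge1$. This action is final.

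**System's utility:** Agent $i$ contributes $v_i^R\ge0$ by taking recourse, $v_i^M\le0$ by manipulating, and $0$ by doing nothing. These are the signs that Chen et al. (2025) derive for true positives minus false positives. We use nothing else about these values.

The case $T=1$ is their simultaneous game, except that we let a served agent fake its own recommendation even if it has not leaked. This makes no difference when $p=1$, or for any agent with $c_M(x_i,z_i)>r_i$.

**Definition 1** (Willing Agents and Temptation). Agent $i$ is *willing* if $r_i<\min\{1,\,m_i^+,\,c_M(x_i,z_i)\}$. A point $z$ *tempts* agent $i$ if $c_M(x_i,z)\le r_i$.

Only willing agents can take recourse. A served, willing agent does so exactly when it sees no tempting recommendation.

**Definition 2** (Leak-Proof Order). An order of the agents is *$\mu$-leak-proof* if
$$c_M(x_i,z_j)\ge\mu\, c_M(x_i,z_i)\quad\text{whenever } j \text{ precedes } i.$$
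It is *leak-proof* if this holds with $\mu=1$.

This definition does not involve $\alpha$, $p$ or $\mathbf Z_+$.

## 5 SYSTEM UTILITY UNDER SCHEDULING

We first show that a leak-proof order solves the system's problem for all agents at once.

**Theorem 1** (Optimality of Leak-Proof Orders). *Suppose a leak-proof order exists. First call the agents with $c_M(x_i,z_i)\le r_i$, without serving them. Then serve all others in that order, one per round. Whichever recommendations leak, every willing agent takes recourse, and each agent contributes at least as much utility as under any other policy.*

Such an order can be found by sorting when the recommended changes point in compatible directions.

**Theorem 2** (The Sweep). *Let*
$$\mu=\min\left\{M(v):v\in\operatorname{conv}\left\{\frac{z_i-x_i}{M(z_i-x_i)}:1\le i\le n\right\}\right\}.$$
*There is a linear function $g$ such that sorting by decreasing $g(z_i)$ gives a $\mu$-leak-proof order. Moreover:*

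1. *For a linear classifier, $\mu=1$.*
2. *If $z_i\ge x_i$ coordinatewise for all $i$ and $M$ is a weighted $\ell_q$ norm, then $\mu\ge d^{1/q-1}$.*

The second case covers monotone classifiers whose recommendations only increase features. With weighted $\ell_1$ manipulation costs, these always have a leak-proof order. When $0<\mu<1$, the sweep together with a subsidy of $1-\mu$ secures recourse from every agent who is willing without a subsidy.

For linear classifiers we can say exactly how much subsidy scheduling saves. Define
$$\alpha_{\rm seq}=1-\frac{M(u)}{R(u)},\qquad \alpha_{\rm sim}=1-\frac{\min_{w\cdot v=1}M(v)}{R(u)}.$$
We have $\alpha_{\rm seq}\le\alpha_{\rm sim}$, and either may be negative.

**Theorem 3** (Everyone or No One). *Consider a linear classifier.*

1. *If $\alpha\le\alpha_{\rm seq}$, no agent is willing, and serving no one is optimal.*
2. *If $\alpha>\alpha_{\rm seq}$, serving everyone in the sweep order is optimal, and every willing agent takes recourse.*
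3. *If $\alpha>\alpha_{\rm sim}$, serving everyone in one round gives the same outcome. If $\alpha_{\rm seq}<\alpha<\alpha_{\rm sim}$ and $\mathbf Z_+=\emptyset$, then for every $n$ there are $n$ willing agents of whom at most $1/p$ take recourse, in expectation, under any one-round policy.*

The experiments of Chen et al. (2025) use weighted Euclidean costs with weights $w_R$ and $w_M$. For these costs, put $\kappa_k=w_{M,k}/w_{R,k}$, and let $\pi$ be the probability vector with $\pi_k\propto w_k^2/w_{R,k}^2$. Then $u_k\propto w_k/w_{R,k}^2$, and substitution gives
$$1-\alpha_{\rm seq}=\Big(\sum_k\pi_k\kappa_k^{2}\Big)^{1/2},\qquad 1-\alpha_{\rm sim}=\Big(\sum_k\pi_k\kappa_k^{-2}\Big)^{-1/2}.$$
The sweep score $g$ has coefficients proportional to $\kappa_k^2w_k$. One relevant feature that is nearly free to fake drives $\alpha_{\rm sim}$ toward $1$, whereas one that is hard enough to fake makes $\alpha_{\rm seq}$ negative. The bank in our example needs a subsidy of about 86% to make one round safe for all populations. With scheduling it needs none.

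## 6 CLASSIFIERS THAT CAN BE SCHEDULED

We next ask which classifiers admit a leak-proof order regardless of the manipulation norm. An *$R$-ball* is a set $\{x:R(x-o)\le\rho\}$ with $\rho>0$, and its *exterior* is $\{x:R(x-o)\ge\rho\}$.

**Theorem 4** (Half-Spaces, Balls and Their Exteriors). *Let $d\ge3$. Suppose that $R$ is a strictly convex norm, differentiable away from $0$, and that $\mathcal X_+$ has no isolated points.*

1. *If $\mathcal X_+$ is a half-space, an $R$-ball or the exterior of an $R$-ball, then every population has a leak-proof order for every norm $M$.*
2. *Otherwise, for every $\alpha\in[0,1)$ there are a norm $M(v)=\sqrt{v^\top Qv}$ and nonempty open sets $U_1,U_2\subset\mathcal X_-$ with the following properties when $\mathbf Z_+=\emptyset$. All agents in $U_1\cup U_2$ are willing even without a subsidy. Yet at subsidy $\alpha$, with $N$ agents in each set, at most $N+1/p$ of the $2N$ agents take recourse in expectation, under any policy with any number of rounds.*

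The assumption on $R$ holds for every weighted $\ell_q$ norm with $1<q<\infty$. We assume no smoothness, convexity or connectedness of the acceptance region.

The obstruction is geometric. If two agents are told to move along skew lines, some manipulation norm makes each want to copy the other. All lines of recourse must therefore be parallel or pass through one point, and this forces the stated shapes.

## 7 THE EFFECT OF LIMITING THE NUMBER OF ROUNDS

Recourse takes time, so one round per agent may be impractical. We return to linear classifiers and describe an instance by two numbers.

**Definition 3** (Margin, Spread and Guaranteed Share). An instance has *margin* $\gamma\in(0,1]$ if $c_M(x_i,z_i)\ge(1+\gamma)r_i$ for all $i$. It has *spread* $\Delta\ge2$ if $\max_i r_i\le\Delta\min_i r_i$. For an instance with at least one willing agent, consider the largest expected fraction of willing agents who take recourse under a $T$-round policy. We write $\operatorname{share}(T,\gamma,\Delta)$ for its infimum over all linear instances with this margin and spread, with $p$ held fixed.

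**Theorem 5** (Recourse Rate with $T$ Rounds). *For every $p\in(0,1]$,*
$$\operatorname{share}(T,\gamma,\Delta)=\Theta\left(\min\left\{1,\frac{\ln(1+\gamma T)}{\ln\Delta}\right\}\right),$$
*with absolute constants. If $\gamma$ and $\beta\in(0,1]$ are fixed, $T=\lceil\Delta^\beta\rceil$ and $\Delta\to\infty$, then*
$$\beta-o(1)\le\operatorname{share}(T,\gamma,\Delta)\le(1+\gamma)\beta+o(1).$$
*The lower bounds are attained by nonadaptive policies, and they bound each willing agent's individual probability of taking recourse. The upper bounds hold against adaptive policies, already in the plane with weighted Euclidean costs.*

Because the guarantee holds for each agent, it also holds for the willing members of every sensitive group. With one additional round, the system obtains the same fraction of the optimal utility gain over serving no one (Appendix D.1).

For large $\Delta$, about $\sqrt\Delta$ rounds thus secure half of the willing agents. When the margin is small, no policy with that many rounds can guarantee much more.

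## 8 CONCLUSION

For linear classifiers, the incentive to withhold recourse selectively comes from making agents act at the same time. A suitable order removes it, and under the assumptions of Theorem 4, only spherical classifiers share this property for all manipulation norms.

These conclusions concern one cohort with binding deadlines. They do not cover agents who can reapply later or who reconstruct the classifier from leaked points. We leave open the planar case of Theorem 4, and whether the factor $1+\gamma$ in Theorem 5 can be removed.

## A Notation Table

| Symbol | Usage |
|---|---|
| $R,\ M$ | Recourse and manipulation norms |
| $x_i,\ z_i$ | Agent $i$'s features and recommendation |
| $r_i$ | Subsidized cost of following $z_i$ |
| $m_i^+$ | Least cost of imitating an initially public point |
| $\alpha,\ p,\ T$ | Subsidy, leak probability, number of rounds |
| $u,\ g$ | Recourse direction of a linear classifier, sweep score |
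| $\gamma,\ \Delta$ | Margin and spread |

## B Proofs for Section 5

### B.1 Proof for Theorem 1

Every recommendation seen by a served agent $i$ costs at least $c_M(x_i,z_i)>r_i$ to imitate. Every willing agent is served, so it takes recourse and contributes its largest possible value $v_i^R$.

Now let $i$ be unwilling, so that it takes recourse under no policy. If $m_i^+<1$, it manipulates under every policy. If $m_i^+\ge1$, there are two cases.

- If it is unserved, it acts before any recommendation is issued, and it does nothing.
- If it is served, unwillingness forces $r_i\ge1$. Every point it sees then costs at least $1$ to imitate, and it again does nothing.

Its contribution in both cases is $0\ge v_i^M$, the most possible without recourse. ∎

### B.2 Proof for Theorem 2

The first claim is trivial if $\mu=0$. Otherwise, separate the open ball $\{M<\mu\}$ from the convex hull in the statement. After scaling, this gives a linear $g$ that is at most $\mu$ on the ball and at least $\mu$ on the hull. Hence
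$$|g(v)|\le M(v)\ \text{ for all } v,\qquad g(z_i-x_i)\ge\mu M(z_i-x_i)\ \text{ for all } i. \tag{2}$$
If $g(z_j)\ge g(z_i)$, then
$$M(z_j-x_i)\ge g(z_j-x_i)\ge g(z_i-x_i)\ge\mu M(z_i-x_i),$$
so the sorted order is $\mu$-leak-proof.

For a linear classifier, (1) shows that the hull is the single point $u/M(u)$. Thus $\mu=1$.

For a weighted $\ell_q$ norm, let $L(v)=\sum_k w_{M,k}v_k$. We have $L\ge M$ on nonnegative vectors, so $L\ge1$ on the hull. Hölder's inequality gives $M\ge d^{1/q-1}L$, which proves the last claim. ∎

### B.3 Proof for Theorem 3

Put $\rho=(1-\alpha)R(u)$. By (1), $c_M(x_i,z_i)/r_i=M(u)/\rho$ for every $i$. This ratio exceeds $1$ exactly when $\alpha>\alpha_{\rm seq}$. Parts 1 and 2 now follow from Theorems 1 and 2.

For any $i,j$, we have $z_j-x_i=(\theta-w\cdot x_i)v$ for some $v$ with $w\cdot v=1$. If $\alpha>\alpha_{\rm sim}$, then $M(v)>\rho$, so no recommendation tempts anyone. The argument in B.1 then applies with everyone served in one round.

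Suppose $\alpha_{\rm seq}<\alpha<\alpha_{\rm sim}$. Choose $v$ with $w\cdot v=1$ and $M(v)<\rho$, and choose $z_0$ with $w\cdot z_0=\theta$. Put $e=v-u$. Take $q\in(0,1)$ so small that $\rho q<1$ and $M(v)+qM(e)<\rho$. Place agent $i$ at $x_i=z_0-q^iv$.

Then $z_i=z_0-q^ie$ and $r_i=\rho q^i<1$, so all agents are willing. For $j>i$,
$$M(z_j-x_i)=q^iM(v-q^{j-i}e)<r_i.$$
In one round, the served agent with the $k$-th largest index can therefore take recourse only if $k-1$ recommendations fail to leak. The expected number taking recourse is at most $\sum_{k\ge1}(1-p)^{k-1}=1/p$. ∎

## C Proof for Section 6

The following observation is also used in Appendix D.

**Lemma 1.** *Fix a set of agents and any policy. Let $\sigma$ be the first round in which a recommendation to this set leaks, with $\sigma=\infty$ if none does. The expected number of its members served before round $\sigma$ is at most $1/p$.*

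*Proof.* Draw an infinite sequence of independent leak indicators in advance. Assign them to the members in order of service, breaking ties by index. The number in question is at most the number of initial failures, whose mean is $(1-p)/p$. ∎

### C.1 Proof for Theorem 4, Part 1

Half-spaces are covered by Theorem 2. In the other two cases, put the center at the origin. By the triangle inequality and strict convexity, nearest points are radial, so $x_i=\lambda_iz_i$.

For a ball, $\lambda_i>1$, and we sort by increasing $M(z_i)$. If $j$ precedes $i$, then
$$M(x_i-z_j)\ge\lambda_iM(z_i)-M(z_j)\ge(\lambda_i-1)M(z_i)=M(x_i-z_i).$$
For an exterior, $0\le\lambda_i<1$, and we sort by decreasing $M(z_i)$. If $j$ precedes $i$, then
$$M(z_j-x_i)\ge M(z_j)-\lambda_iM(z_i)\ge(1-\lambda_i)M(z_i)=M(z_i-x_i).$$
Both orders are leak-proof. ∎

### C.2 Proof for Theorem 4, Part 2

Distances and nearest points refer to $R$. Call two rejected points $x_1,x_2$ *crossed* if they have unique nearest accepted points $z_1,z_2$, each at distance less than $1$, and some linear function $\ell$ satisfies
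$$\ell(x_1)=\ell(z_2)\ne\ell(z_1)=\ell(x_2).$$

**Step 1: A crossed pair gives the conclusion.** Scale $\ell$ so that $|\ell(z_1-z_2)|=1$, and let $M(v)^2=\ell(v)^2+\varepsilon\|v\|_2^2$. Then $c_M(x_i,z_i)\ge1$, while $c_M(x_i,z_j)\to0$ as $\varepsilon\to0$ for $j\ne i$. For small $\varepsilon>0$ we therefore have
$$c_R(x_i,z_i)<\min\{1,c_M(x_i,z_i)\},\qquad c_M(x_i,z_j)<(1-\alpha)c_R(x_i,z_i).$$

As $x\to x_i$, the nearest accepted points to $x$ stay bounded, and each of their limit points is nearest to $x_i$. They thus converge to $z_i$. Consequently the strict inequalities persist on disjoint open neighborhoods $U_1,U_2\subset\mathcal X_-$ of $x_1,x_2$. Every agent in either set is willing, and is tempted by every recommendation made to the other set.

From the first round with a leak onward, the agents of at least one set no longer take recourse. Lemma 1 then gives the bound $N+1/p$.

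From now on, assume that no crossed pair exists. We show that $\mathcal X_+$ has one of the three forms in Part 1.

**Step 2: Recourse lines are parallel or concurrent.** A *recourse line* joins a rejected point $x$ to one of its nearest accepted points $z$. Any $x'$ strictly between them is rejected. If $z'$ is nearest to $x'$, then
$$R(z-x)\le R(z'-x)\le R(z'-x')+R(x'-x)\le R(z-x).$$
Equality holds throughout, and strict convexity gives $z'=z$. We may thus slide $x$ toward $z$ until $z$ is its unique nearest point and lies at distance less than $1$.

Suppose two recourse lines are not coplanar, and choose $x_1,x_2$ on them in this way. The vectors $z_1-x_1$, $z_2-x_2$ and $z_2-z_1$ are linearly independent. A linear $\ell$ taking the values $-1,1,1$ on them makes the pair crossed. Hence any two recourse lines are coplanar, so they meet in projective space.

The recourse lines cover the nonempty open set $\mathcal X_-$. Since $d\ge3$, no plane contains them all. Take two distinct recourse lines, meeting at a projective point $o$ and spanning a plane $\Pi$. A recourse line not contained in $\Pi$ meets both of them but meets $\Pi$ only once, so it passes through $o$. Every recourse line in $\Pi$ meets such a line, so it also passes through $o$.

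Thus all recourse lines pass through one point of $\mathbb R^d$, or all are parallel.

**Step 3: Acceptance depends on one score.** In the concurrent case, put the common point at the origin and set $s(x)=R(x)$. In the parallel case, let $u$ be the common direction with $R(u)=1$, and set $s(x)=\nabla R(u)\cdot x$. Then $s(u)=1$. Let $D(x)$ be the distance from $x$ to $\mathcal X_+$.

Take a rejected $x$, with $x\ne0$ in the concurrent case, and a nearest accepted point $z$. The vector $x-z$ is a nonzero multiple of $x$ or of $u$, respectively. Hence $\nabla R(x-z)=\pm\nabla s(x)$. Any $C^1$ curve $\xi$ in a level set of $s$ with $\xi(0)=x$ therefore satisfies
$$D(\xi(t))\le R(\xi(t)-z)=D(x)+o(|t|).$$

A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing. Applying this in both directions shows that $D$ is constant along such a curve for as long as the curve stays rejected. By continuity of $D$, a curve that starts at a rejected point can never reach $\mathcal X_+$.

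Each level set is a hyperplane, an $R$-sphere or a single point. Any two of its points are joined by a $C^1$ curve inside it, since $R$ is $C^1$ away from $0$. Therefore $\mathcal X_+=s^{-1}(S)$ for a closed subset $S$ of the range $I$ of $s$. Here $I$ is $\mathbb R$ or $[0,\infty)$.

**Step 4: There is only one threshold.** Consider the components of $I\setminus S$. If none has an upper endpoint in $S$, then $\mathcal X_+$ is a half-space or a ball. If none has a lower endpoint in $S$, then it is a half-space or an exterior.

Otherwise, some component has an upper endpoint $\rho_1\in S$ and some component has a lower endpoint $\rho_2\in S$. We construct a crossed pair.

*Parallel case.* Choose $z_1,z_2$ with $s(z_i)=\rho_i$ such that $z_1-z_2$ and $u$ are linearly independent. For small $h>0$, put $x_1=z_1-hu$ and $x_2=z_2+hu$. Choose $\ell$ with $\ell(u)=1$ and $\ell(z_1-z_2)=h$.

*Concurrent case.* We have $\rho_1>0$. We also have $\rho_2>0$, since the origin is not an isolated accepted point. Choose linearly independent $z_1,z_2$ with $R(z_i)=\rho_i$. For $\lambda<1$ close to $1$, put $x_1=\lambda z_1$ and $x_2=z_2/\lambda$. Choose $\ell$ with $\ell(z_1)=1$ and $\ell(z_2)=\lambda$.

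In both cases $x_i$ is rejected, and Step 2 places all its nearest accepted points on the line through $x_i$ and $z_i$. When $x_i$ is close enough to $z_i$, the only nearest accepted point on that line is $z_i$, at distance less than $1$. The chosen $\ell$ makes the pair crossed, which is a contradiction. ∎

## D Proofs for Section 7

### D.1 Two Schedules

Take $g$ from (2) with $\mu=1$, so that $g(z_i-x_i)=c_M(x_i,z_i)$. Define
$$t_i=-g(z_i),\qquad h_i=\frac{c_M(x_i,z_i)}{1+\gamma}\ge r_i.$$
If $z_j$ tempts $i$, then $|g(z_j-x_i)|\le h_i$. Since $g(z_i-x_i)=(1+\gamma)h_i$ and $\gamma\le1$, this gives
$$\gamma h_i\le t_j-t_i\le3h_i. \tag{3}$$
The $h_i$ are proportional to the $r_i$. After rescaling all $t_i$ and $h_i$ by a common factor and translating the $t_i$, we may assume that $h_i\in[1,\Delta]$ and $t_i\ge0$.

Call a served agent *protected* if every served agent whose recommendation tempts it is in a strictly later round. A protected, willing agent takes recourse whatever leaks.

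**The first schedule.** Put $\lambda=2+\gamma T$ and $K=\lceil\ln\Delta/\ln\lambda\rceil$. Draw $\eta$ uniformly from $\{1,\lambda,\dots,\lambda^{K-1}\}$, and let $P=\eta(\gamma T+3\lambda)$. Draw $\xi$ uniformly from $[0,P)$, and put $y_i=(t_i+\xi)\bmod P$.

Serve agent $i$ exactly when $h_i\in[\eta,\lambda\eta]$ and $y_i<\gamma\eta T$, and do so in round $1+\lfloor y_i/(\gamma\eta)\rfloor$. Call the other agents in any round.

If $i$ is served and $z_j$ tempts it, (3) gives
$$y_i+\gamma\eta\le y_i+t_j-t_i<P.$$
So $y_j\ge y_i+\gamma\eta$, and $j$ is either unserved or later than $i$. Every served agent is therefore protected, and each agent is served with probability at least
$$\frac{\gamma T}{6+4\gamma T}\cdot\left\lceil\frac{\ln\Delta}{\ln(2+\gamma T)}\right\rceil^{-1}. \tag{4}$$

**The second schedule.** Fix an integer $m$ with $\gamma2^m\ge6$. Put $L=\lfloor\log_2\Delta\rfloor+m$ and $k=\min\{L,\lfloor\log_2T\rfloor\}$. Independently and uniformly, draw $\xi\in[0,\gamma2^L)$ and a cyclic interval $J$ of $k$ positions in $\{0,\dots,L-1\}$.

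Write $N_i=\lfloor(t_i+\xi)/\gamma\rfloor$ in binary, and keep only the digits in positions $J$, in their usual order of significance. Serve $i$ in the round given by the resulting number plus one. This serves everyone in at most $2^k\le T$ rounds.

Fix $i$ and let $l=\lfloor\log_2h_i\rfloor$, so that $l+m\le L$. Consider two independent events.

- The positions $l,\dots,l+m-1$ all lie in $J$. This has probability at least $(k-m+1)/L$, and probability $1$ if $k=L$.
- The interval $(t_i+\xi,\ t_i+\xi+3h_i]$ contains no multiple of $\gamma2^{l+m}$. This has probability at least $1-6/(\gamma2^m)$.

Suppose both occur and $z_j$ tempts $i$. By (3), $N_j\ge N_i+2^l$, and the two numbers agree in all positions from $l+m$ upward. Their most significant differing digit thus lies in one of the positions $l,\dots,l+m-1$. That digit is kept, so $j$ is later than $i$. Each agent is therefore protected with probability at least
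$$\left(1-\frac{6}{\gamma2^m}\right)\min\left\{1,\frac{\lfloor\log_2T\rfloor-m+1}{\lfloor\log_2\Delta\rfloor+m}\right\}. \tag{5}$$

**Utility.** In either schedule, move all agents who are not protected to an extra initial round and leave them unserved. They then act as they would if nobody were served. The protected agents remain protected, and by the argument in B.1 they contribute their optimal utilities. Each agent's optimal gain over serving no one is nonnegative. Hence (4) and (5) also bound from below the expected fraction of the total optimal gain.

### D.2 An Estimate for Gaps

The next lemma shows that a large subset of the line cannot have gaps ahead of it at many scales.

**Lemma 2.** *Let $G_1,\dots,G_k$ be disjoint, nonempty, bounded open intervals with left endpoints $l_1<\dots<l_k$. Let $c\in(0,1)$ satisfy $\omega:=c\gamma/(1-c)\le1$. Define*
$$\psi_j(y)=\begin{cases}\max\left\{1,\dfrac{\gamma|G_j|}{l_j-y}\right\}^c,&y<l_j,\\[2mm]1,&y\ge l_j,\end{cases}\qquad \Psi=\prod_j\psi_j.$$
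*Then, with $G=\bigcup_jG_j$, we have $\int_{\mathbb R\setminus G}(\Psi-1)\le\omega|G|$.*

*Proof.* Direct integration gives $\int_{\mathbb R}(\psi_j-1)=\omega|G_j|$. We also have the telescoping identity
$$\Psi-1=\sum_j(\psi_j-1)\prod_{i>j}\psi_i.$$
Let $y<l_j$ and $y'\in G_j$. For $i>j$ we have $y<y'<l_i$, so $\psi_i(y)\le\psi_i(y')$. Thus $\prod_{i>j}\psi_i(y)\le\Psi(y')$.

The integral of the $j$-th summand is therefore at most $\omega|G_j|\inf_{G_j}\Psi$. This quantity is finite and is at most $\omega\int_{G_j}\Psi$. Summing over $j$ gives
$$\int_{\mathbb R}(\Psi-1)\le\omega|G|+\omega\int_G(\Psi-1).$$
Subtracting the finite, nonnegative quantity $\int_G(\Psi-1)$ and using $\omega\le1$ proves the claim. ∎

### D.3 A Hard Population

**Costs.** Let $d=2$, $\alpha=0$ and $\mathbf Z_+=\emptyset$, and let $R$ be Euclidean. Put $u=(1,1)/\sqrt2$ and $e=(-1,1)/\sqrt2$. Accept $\{x:u\cdot x\ge0\}$, and set
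$$M(v)^2=2(1+\gamma)^2v_1^2+\varepsilon v_2^2.$$
An agent of *type* $(y,h)$ is at $ye-hu$. Its recommendation is $ye$, with recourse cost $h$. Its cost of imitating $(y+sh)e$ is
$$h\sqrt{(1+\gamma)^2(1-s)^2+\varepsilon(1+s)^2/2}.$$
Taking $s=0$ shows that the instance has margin $\gamma$.

Put $b=5/4$ and $a=b\gamma/(1+\gamma)$, so that $a/(b-a)=\gamma$. For $s\in[a,b]$,
$$(1+\gamma)|1-s|\le\max\{1-\gamma/4,\ (1+\gamma)/4\}<1.$$
Fix $\varepsilon>0$ small enough that the imitation cost is strictly less than $h$ for all such $s$.

**Agents.** Divide $[0,1)$ into $N$ equal intervals, called *columns*. Divide $H=[1/(2\Delta),1/2]$ into $N$ intervals of equal measure under $dh/h$. Choose one representative from each of these $2N$ intervals. In each of the $N^2$ product cells, place $K$ agents at the corresponding pair of representatives. All agents are willing, the spread is $\Delta$, and the agents in a column share one recommendation.

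By uniform continuity, we can fix $N$ so large that the following holds:

(∗) If $(y,h)$ lies in an agent's cell and $y'\in[0,1)\cap[y+ah,\,y+bh]$, then the recommendation of the column containing $y'$ tempts that agent.

**Reduction to gaps.** Run any $T$-round policy. Let $\sigma(y)\in\{1,\dots,T,\infty\}$ be the first round in which the recommendation of $y$'s column leaks, and put $S_t=\{y:\sigma(y)=t\}$. Call $(y,h)$ *clear* if $\sigma(y)<\infty$ and $[y+ah,\,y+bh]$ is disjoint from $S_{\sigma(y)}$. Define
$$F(y)=\int_H\mathbf 1[(y,h)\text{ is clear}]\,\frac{dh}{h}.$$

By Lemma 1, at most $N/p$ agents in expectation are served before their column first leaks. Any other served agent sees the recommendations of all columns that first leaked in the same round as its own. If it takes recourse, (∗) shows that its entire cell is clear. The cells have equal measure, with total $\ln\Delta$. The expected fraction of agents taking recourse is thus at most
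$$\frac{1}{\ln\Delta}\,\mathbb E\int_0^1F(y)\,dy+\frac1{pNK}. \tag{6}$$

**Bounding the integral.** Fix a realization and a round $t$ with $S_t\ne\emptyset$. Apply Lemma 2 to the components $G_j$ of $(0,2)\setminus\overline{S_t}$.

Let $y$ be an interior point of $S_t$. If $(y,h)$ is clear, then $(y+ah,\,y+bh)$ lies in one $G_j$ with $l_j>y$. This requires
$$\frac{l_j-y}{a}\le h\le\frac{|G_j|}{b-a}.$$
Under $dh/h$, the set of such $h$ has measure $\ln\max\{1,\gamma|G_j|/(l_j-y)\}$. Summing over $j$ gives $e^{cF(y)}\le\Psi(y)$. Lemma 2 now yields $\int_{S_t}(e^{cF}-1)\le2\omega$.

We have $F=0$ wherever $\sigma=\infty$. Summing over the rounds and applying Jensen's inequality gives
$$\int_0^1F\le\frac1c\ln\int_0^1e^{cF}\le\frac1c\ln(1+2\omega T).$$
The choice $c=1/2$ gives $\omega=\gamma$, and the choice $c=1/(1+\gamma)$ gives $\omega=1$. Letting $K\to\infty$ in (6), we obtain
$$\operatorname{share}(T,\gamma,\Delta)\le\frac{\min\{2\ln(1+2\gamma T),\ (1+\gamma)\ln(1+2T)\}}{\ln\Delta}. \tag{7}$$

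### D.4 Proof for Theorem 5

If $\gamma T\le1$, the bound (4) is at least $\gamma T/(20\log_2\Delta)$. If $\gamma T\ge1$, it is at least $\frac1{20}\min\{1,\ln(2+\gamma T)/\ln\Delta\}$. In the other direction, the share is at most $1$, and by (7) it is at most $4\ln(1+\gamma T)/\ln\Delta$. These estimates prove the first statement.

For $T=\lceil\Delta^\beta\rceil$ and large $\Delta$, take $m=\lceil\sqrt{\log_2\Delta}\,\rceil$ in (5). This gives the lower bound $\beta-o(1)$. The second term in (7) gives the upper bound $(1+\gamma)\beta+o(1)$. ∎
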